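\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\nt}{\mathit{not}\ }
\newcommand{\HB}{\mathit{HB}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\ssm}{\mathit{ssm}}
\newcommand{\sse}{\mathit{sse}}
\newcommand{\cnf}{\mathit{cnf}}
\newcommand{\LM}{\mathit{LM}}
\newcommand{\body}{\mathit{body}}
\newcommand{\rk}{\mathit{rank}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathcal F}

\title{On the Structural Power of Derived Assumptions:\\
Tight Treewidth Trade-offs between Stable and Set-Stable Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

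\begin{document}
\maketitle

\begin{abstract}
Under stable semantics, a rule that derives an assumption, or has negation as failure in its head, acts as a constraint. Under set-stable semantics it does more. We measure how much more by the least primal treewidth of a logic program representing a given family of interpretations, allowing auxiliary atoms and programs of any size. For every family, if this width is $k$ under stable semantics, then it is $\frac12\log_2 k\pm O(1)$ for set-stable models, and $\frac12\log_2 k+\frac34\log_2\log_2 k\pm O(1)$ for the set-stable extensions of the associated assumption-based framework. Both semantics thus compress treewidth exponentially while their existence problems stay in NP. Contrary to an earlier claim, they differ beyond bipolar programs. At treewidth $k$, the two existence problems can be solved in time $2^{O(k4^k)}$ and $2^{O(4^k/\sqrt k)}$, respectively, up to polynomial factors. Either $O$ can be replaced by $o$ if and only if 3-SAT can be solved in time subexponential in the width of a given tree decomposition. No result relies on a complexity assumption.
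\end{abstract}

\section{Introduction}
Assumption-based argumentation (ABA)~\cite{BDKT} and logic programming describe much of the same non-monotonic reasoning, with negation-as-failure literals in the role of assumptions. Rapberger, Ulbricht and Toni~\cite{RUT} extended this connection to \emph{non-flat} ABA, where rules may derive assumptions, and \emph{logic programs (LPs) with negation as failure in the head}~\cite{IS}. They observed that under stable semantics such rules amount to constraints. They also took \emph{set-stable} semantics, known until then for the bipolar fragment of ABA~\cite{CST}, to arbitrary frameworks and programs. Here an assumption can be rejected because something it derives is attacked, and they note that deriving an assumption then carries more information than a constraint does.

We ask what this additional information is worth. Classical complexity does not see it: closures are computable in polynomial time, so existence of a solution remains in NP. We show that \emph{treewidth} does see it, and we determine the effect up to an additive constant, for each family of interpretations individually.

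Treewidth has been studied for flat ABA~\cite{PW} and, in depth, for LPs. Hecher translates normal LPs of treewidth $k$ into formulas of treewidth $O(k\log k)$~\cite{H22}, and formulas of treewidth $w$ into normal LPs of treewidth $O(w/\log w)$~\cite{H23}. Exponential compression, from $w$ to $O(\log w)$, has been obtained by adding a quantifier block~\cite{FHP} or disjunction~\cite{HK}. Both steps move up the polynomial hierarchy. Foucaud et al.~\cite{Fou} gave the first double-exponential lower bounds in the treewidth for natural problems in NP, under the Exponential Time Hypothesis (ETH). Their problems concern metric properties of graphs. Finally, Mengel and Wallon~\cite{MW} compare the widths of optimal clausal encodings function by function, and we adopt their point of view. We are not aware of earlier work on the treewidth of programs or frameworks under set-stable semantics.

We obtain the following results.
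\begin{itemize}
\item We separate the set-stable \emph{models} of an LP from the set-stable \emph{extensions} of its ABA framework. Their correspondence, stated for all LPs in~\cite[Theorem~4.11]{RUT}, fails for a program with three rules. It holds for LPs without positive body atoms, which include the bipolar ones (Section~\ref{sec:two}).
\item We prove that treewidth $k$ is worth, up to a constant factor, treewidth $k4^k$ in a propositional formula if set-stable models are used, and $4^k/\sqrt k$ if set-stable extensions are used (Theorem~\ref{thm:main}). This holds for every family of interpretations, with auxiliary atoms and without a bound on size. For the extensions, the compression takes polynomial time. For the models, our optimal compression takes time exponential in the original width.
\item We give algorithms for both existence problems with these two functions in the exponent. Improving either exponent by an unbounded factor is equivalent to solving 3-SAT in time subexponential in the width of a given tree decomposition (Theorem~\ref{thm:time}). ETH would exclude this. Since a refutation of ETH has recently been claimed~\cite{OAI}, we prove the equivalence and assume nothing.
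\end{itemize}
The two rates have a combinatorial explanation. Across a separator, set-stable extensions exchange a monotone Boolean function on its sets of literals. Set-stable models also exchange the \emph{order} in which these sets become effective.

\section{Background}
All objects are finite and propositional, and logarithms are binary. We write $\poly$ for a polynomial in the size of the input.

\subsection{Logic programs with negation as failure in the head}
For a set $X$ of atoms, $\Lit(X)=X\cup\{\nt a\mid a\in X\}$ is the set of \emph{literals} over $X$. An LP $P$ is a set of rules $l_0\gets l_1,\dots,l_n$ over literals, and $\HB_P$ is its set of atoms. For a rule $r$, the sets $\body^+(r)$ and $\body^-(r)$ contain the atoms occurring in its body without and with $\mathit{not}$. An LP is \emph{normal} if all heads are atoms, and \emph{bipolar} if each body consists of one literal of the form $\nt a$. A rule without $\mathit{not}$ is \emph{definite}, and $\LM(Q)$ is the least model of the definite rules of $Q$.

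Let $I\subseteq\HB_P$. The \emph{reduct} $P^I$ is built from the rules $r\in P$ with $\body^-(r)\cap I=\emptyset$. If $r$ has head $a$, it contributes $a\gets\body^+(r)$. If $r$ has head $\nt a$ with $a\in I$, it contributes the \emph{constraint} $\gets\body^+(r)$. A set \emph{violates} a constraint if it contains its body. We put $M_I=\LM(P^I)$.

The \emph{closure} $\cl(U)$ of a set $U$ of literals is its least superset closed under the rules of $P$, where $a$ and $\nt a$ are treated as unrelated symbols. We omit braces around singletons. Let
\[P_s=\{a\gets b\mid a,b\in\HB_P,\ a\neq b,\ \nt b\in\cl(\nt a)\}.\]

\begin{definition}[\cite{IS,RUT}]
Let $I\subseteq\HB_P$ violate no constraint of $P^I$. Then $I$ is a \emph{stable model}, $I\in\stb(P)$, if $I=M_I$. It is a \emph{set-stable model}, $I\in\ssm(P)$, if $I=\LM(P^I\cup P_s)$.
\end{definition}

\subsection{Assumption-based Argumentation}
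We only need the ABA framework $D_P$ associated with an LP $P$. Its rules are those of $P$, its assumptions are the literals $\nt a$ with $a\in\HB_P$, and the contrary of $\nt a$ is $a$. A set $S$ of assumptions \emph{attacks} $\nt a$ if $a\in\cl(S)$. It is \emph{conflict-free} if it attacks none of its members, and \emph{closed} if it contains all assumptions in $\cl(S)$.

\begin{definition}[\cite{CST,RUT}]
A closed, conflict-free set $S$ of assumptions is a \emph{set-stable extension} of $D_P$ if, for each assumption $x\notin S$, it attacks an assumption in $\cl(x)$. We write $I\in\sse(P)$ if $\Delta(I)=\{\nt a\mid a\in\HB_P\setminus I\}$ is a set-stable extension of $D_P$.
\end{definition}

\subsection{Treewidth and representations}
The \emph{primal graph} of an LP joins two atoms if they occur in a common rule. The primal graph of a set of propositional formulas joins two atoms if they occur in a common formula. A \emph{3-CNF} $\varphi$ is a set of clauses, each with one to three literals, over a given set of atoms. Its set of models is $\cnf(\varphi)$.

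A \emph{tree decomposition (TD)} of any of these objects assigns a \emph{bag} $\chi(t)$ of atoms to each node $t$ of a tree. Each edge of the primal graph must lie in a bag, and the nodes whose bags contain a given atom must form a non-empty subtree. The \emph{width} is the largest bag size minus one, and the \emph{treewidth} is the least width of a TD. When we speak of width $k$, we mean width at most $k$, with $k\geq2$.

Every clique lies in a bag. By copying nodes, we can therefore ensure in polynomial time that the tree has maximum degree three and that each atom and each rule or clause has a \emph{home}: a node, not shared with any other such item, whose bag contains its atoms. We assume this of all given TDs.

\begin{definition}
Let $\sigma\in\{\cnf,\stb,\sse,\ssm\}$ and $\F\subseteq2^V$. A 3-CNF or LP $X$ whose atoms include $V$ \emph{represents} $\F$ under $\sigma$ if $\F=\{I\cap V\mid I\in\sigma(X)\}$. By $w_\sigma(\F)$ we denote the least $k\geq2$ such that $\F$ has a representation under $\sigma$ of treewidth at most $k$.
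\end{definition}

The restriction to 3-CNFs is harmless, by Tseitin's standard transformation.

\begin{lemma}\label{lem:tseitin}
Given a set of formulas with a TD of width $w$, one can compute in polynomial time a 3-CNF representing its models, with a TD of width $w+3$.
\end{lemma}
\begin{proof}
Introduce an atom for each node of the binary parse tree of each formula, define it by clauses, and assert the roots. Attach each parse tree to a bag $B$ containing the atoms of its formula. A node of the parse tree gets the bag consisting of $B$ and the new atoms of that node and its children.
\end{proof}

\section{Set-Stable Models versus Set-Stable Extensions}\label{sec:two}
We begin by describing set-stable extensions in terms of the reduct.

\begin{lemma}\label{lem:sse}
We have $I\in\sse(P)$ iff
\begin{itemize}
\item[(E1)] $M_I$ violates no constraint of $P^I$,
\item[(E2)] $M_I\subseteq I$, and
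\item[(E3)] for each $a\in I$ there is $b\in M_I$ with $\nt b\in\cl(\nt a)$.
\end{itemize}
Moreover, (E1) implies $\cl(\Delta(I))=\Delta(I)\cup M_I$.
\end{lemma}
\begin{proof}
We always have $\Delta(I)\cup M_I\subseteq\cl(\Delta(I))$. If (E1) fails, then $\cl(\Delta(I))$ contains some $\nt a$ with $a\in I$, so $\Delta(I)$ is not closed. If (E1) holds, then $\Delta(I)\cup M_I$ is closed under all rules and hence equals $\cl(\Delta(I))$. In this case $\Delta(I)$ is closed and attacks $\nt b$ iff $b\in M_I$. So (E2) is conflict-freeness and (E3) is the attack condition.
\end{proof}

An atom accepted through (E3) alone cannot be used to fire further rules. An atom obtained through $P_s$ can. This makes a difference.

\begin{example}\label{ex:differ}
Consider the LP
\[P:\qquad q\gets\qquad\quad \nt q\gets\nt p\qquad\quad r\gets p.\]
Here $P_s=\{p\gets q\}$, and $\ssm(P)=\{\{p,q,r\}\}$. On the other hand, $M_I=\{q\}$ for all $I$. Condition (E2) requires $q\in I$, then (E1) requires $p\in I$, and (E3) excludes $r$. Thus $\sse(P)=\{\{p,q\}\}$. After adding $r\gets\nt r$, the set-stable model survives and no set-stable extension is left.
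\end{example}

So \cite[Theorem~4.11]{RUT} needs a restriction. The following one covers the fragment for which the semantics was first designed. It also shows that this fragment offers no gain in treewidth over stable semantics.

\begin{proposition}\label{prop:bipolar}
If no rule of $P$ has a positive body atom, then $\ssm(P)=\sse(P)$. If $P$ is bipolar, both equal $\stb(P')$ for an LP $P'$ with the same primal graph.
\end{proposition}
\begin{proof}
Let $N_I=\{a\mid\nt b\in\cl(\nt a)\text{ for some }b\in M_I\}$. All bodies in $P^I$ are empty and the relation $\nt b\in\cl(\nt a)$ is reflexive and transitive, so $N_I=\LM(P^I\cup P_s)$. Both semantics reject $I$ if $P^I$ has a constraint. Otherwise $I\in\ssm(P)$ iff $I=N_I$, and $I\in\sse(P)$ iff $M_I\subseteq I\subseteq N_I$. The former condition implies the latter. Conversely, assume the latter and let $a\notin I$. Then $\cl(\nt a)\subseteq\Delta(I)\cup M_I$ contains no $\nt b$ with $b\in M_I$, so $a\notin N_I$.

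For bipolar $P$, obtain $P'$ by adding $a\gets b$ for each rule $\nt b\gets\nt a$ of $P$. Up to tautologies, $P_s$ is the transitive closure of the added rules.
\end{proof}

\section{From LPs to Formulas}\label{sec:upper}
In general, adding $P_s$ to $P$ may join atoms that are far apart in a TD. In this section we route this information along the tree instead.

For adjacent nodes $t,t'$ of a TD, let $Y_{t,t'}=\chi(t)\cap\chi(t')$, and let $A_{t,t'}$ be the union of the bags on the side of $t'$ when the edge $tt'$ is removed.

\begin{lemma}\label{lem:sep}
Let $U\subseteq\Lit(\chi(t))$ and $U'=\cl(U)\cap\Lit(Y_{t,t'})$. Then $\cl(U)$ and $\cl(U')$ contain the same literals over $A_{t,t'}$.
\end{lemma}
\begin{proof}
Write $A=A_{t,t'}$ and $B=A_{t',t}$, so that $A\cap B=Y_{t,t'}$. Since $U'\subseteq\cl(U')\subseteq\cl(U)$, the two closures agree over $A\cap B$. Hence
\[W=(\cl(U')\cap\Lit(A))\cup(\cl(U)\cap\Lit(B))\]
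agrees with $\cl(U')$ over $A$ and with $\cl(U)$ over $B$. Each rule has all its atoms in $A$ or all in $B$, so $W$ is closed under $P$. As $U\subseteq W$, we get $\cl(U)\subseteq W$, and the claim follows.
\end{proof}

\subsection{From set-stable to stable models}

\begin{theorem}\label{thm:ssm-stb}
Given an LP $P$ with a TD of width $k$, one can compute in time $2^{O(k)}\poly$ an LP that represents $\ssm(P)$ under $\stb$, with a TD of width $4^{k+1}+k$.
\end{theorem}
\begin{proof}
Introduce an atom $[U]$ for each set $U$ of literals over some bag. Let $R$ consist of the rules
\begin{align*}
&a\gets[\{\nt a\}]\quad\text{and}\quad[\{\nt a\}]\gets a&&\text{for }a\in\HB_P,\\
&[U]\gets[U']&&\text{for each node $t$ and $U,U'\subseteq\Lit(\chi(t))$ with }U'\subseteq\cl(U).
\end{align*}
Adding $[U]$ to all bags that contain the atoms of $U$ gives a TD of $P\cup R$ of the stated width.

We claim that, for $a,b\in\HB_P$, the rules of $R$ derive $a$ from $b$ iff $\nt b\in\cl(\nt a)$. Along any derivation from $b$, each $[U]$ reached satisfies $\nt b\in\cl(U)$, and each $c\in\HB_P$ reached satisfies $\nt b\in\cl(\nt c)$. This gives one direction. Conversely, let $\nt b\in\cl(\nt a)$ and let $t_0,\dots,t_n$ be the path from the home of $a$ to the home of $b$. Put
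\[U_0=\{\nt a\},\qquad U_{i+1}=\cl(U_i)\cap\Lit(Y_{t_i,t_{i+1}}).\]
By Lemma~\ref{lem:sep}, $\nt b\in\cl(U_i)$ for all $i$. So $R$ contains $[U_n]\gets[\{\nt b\}]$ and all rules $[U_i]\gets[U_{i+1}]$, which proves the claim.

The rules of $R$ have one body atom each, and the new atoms do not occur in $P$. Hence $\LM(P^I\cup R)\cap\HB_P=\LM(P^I\cup P_s)$ for every $I\subseteq\HB_P$. The constraints are unchanged, so $P\cup R$ represents $\ssm(P)$ under $\stb$.
\end{proof}

\subsection{Propositional encodings}
We first encode $M_I$. The method of local orderings is from~\cite{H22}. We include the proof because we need the case $M_I\neq I$.

\begin{lemma}\label{lem:least}
Given an LP $P$ with a TD of width $k$, one can compute in polynomial time a set $\Phi$ of formulas, with atoms $a$ and $m_a$ for $a\in\HB_P$ among others, with the following properties.
\begin{itemize}
\item Read an assignment as the pair $(I,M)$, where $a\in I$ iff $a$ is true and $a\in M$ iff $m_a$ is true. The models of $\Phi$ yield exactly the pairs $(I,M_I)$ satisfying (E1).
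\item $\Phi$ has a TD of width $O(k\log k)$ on the same tree, whose bag at $t$ contains $a$ and $m_a$ for all $a\in\chi(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
For each node $t$ and $a\in\chi(t)$, encode in binary a number $\rk_t(a)\in\{0,\dots,k\}$ and a pointer $\delta_t(a)$. The pointer is either $t$ or a neighbour of $t$ whose bag contains $a$. The formulas state these ranges and the following conditions.
\begin{enumerate}
\item If a rule $r$ has $\body^+(r)\subseteq M$ and $\body^-(r)\cap I=\emptyset$, then $a\in M$ if its head is $a$, and $a\notin I$ if its head is $\nt a$.
\item If $a\in M$ and $\delta_t(a)=t$, then $t$ is the home of a rule $r$ with head $a$ such that $\body^-(r)\cap I=\emptyset$ and each $b\in\body^+(r)$ satisfies $b\in M$ and $\rk_t(b)<\rk_t(a)$.
\item Each $\rk_t$ is injective. For adjacent $t,t'$, the two rankings order $Y_{t,t'}$ in the same way, and no $a$ has both $\delta_t(a)=t'$ and $\delta_{t'}(a)=t$.
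\end{enumerate}
Placing the bits of each node in its own bag and in those of its neighbours gives the TD.

Consider a model. Condition 1 gives $M_I\subseteq M$ and (E1). Two linear orders that agree on their common elements have a common linear extension. Going down the tree from a root, we can therefore merge the local orders into one linear order on $\HB_P$. For $a\in M$, the pointers never turn back, so they lead to a node $t$ with $\delta_t(a)=t$. By condition 2, $a$ follows by a rule of $P^I$ from smaller atoms of $M$. Induction gives $M\subseteq M_I$.

Conversely, let $I$ satisfy (E1). Order $M_I$ by a derivation and put the other atoms last. For $a\in M_I$, direct the pointers towards the home of the rule that first derives $a$. For $a\notin M_I$, let $\delta_t(a)=t$. All conditions hold.
\end{proof}

For (E3) we need short codes for monotone Boolean functions. We use Hansel's chain partition~\cite{Han} (see also~\cite[Section~7.2.1.6]{Knuth}). It divides the subsets of an $n$-element set, in time $2^{O(n)}$, into $\binom n{\lfloor n/2\rfloor}$ chains $U_1\subset\dots\subset U_\ell$ in which consecutive sets differ by one element. For $1<i<\ell$, the set $U_i^*=U_{i-1}\cup(U_{i+1}\setminus U_i)$ lies in a chain of length $\ell-2$. The next lemma is Hansel's counting argument, read as a decoding procedure.

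\begin{lemma}\label{lem:hansel}
For an $n$-element set $X$, one can compute in time $2^{O(n\log(n+2))}$ formulas $f(U)$, $U\subseteq X$, over $2\binom n{\lfloor n/2\rfloor}$ atoms such that each monotone function $2^X\to\{0,1\}$ equals $U\mapsto f(U)$ under some assignment.
\end{lemma}
\begin{proof}
Take a monotone function $\mu$ and a chain $U_1\subset\dots\subset U_\ell$. Let $i$ be the least index with $1<i<\ell$ and $\mu(U_i^*)=1$, or $i=\ell$ if there is none. For $j>i$ we have $U_i^*\subseteq U_j$, so $\mu(U_j)=1$. For $j<i-1$ we have $U_j\subseteq U_{i-1}^*$, so $\mu(U_j)=0$. Two atoms store the at most two remaining values. Thus each $\mu(U_j)$ is given by a fixed formula of size $O(n^2)$ in these two atoms and the values on shorter chains. Substituting recursively, to depth at most $n$, yields the formulas $f(U)$.
\end{proof}

From now on, let
\[\gamma_\stb(k)=k\log k,\qquad\gamma_\sse(k)=4^k/\sqrt k,\qquad\gamma_\ssm(k)=k\,4^k.\]

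\begin{theorem}\label{thm:upper}
Let $\sigma\in\{\stb,\sse,\ssm\}$. Given an LP $P$ with a TD of width $k$, one can compute a 3-CNF representing $\sigma(P)$, with a TD of width $O(\gamma_\sigma(k))$. This takes polynomial time for $\sigma=\stb$, and time $2^{O(k\log k)}\poly$ otherwise.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tseitin}, it suffices to give sets of formulas. For $\stb$, add $a\leftrightarrow m_a$ to $\Phi$ for each atom $a$. For $\ssm$, apply this to the program of Theorem~\ref{thm:ssm-stb}.

For $\sse$, add $m_a\to a$ to $\Phi$ for each $a$, which expresses (E2). For each ordered pair $(t,t')$ of adjacent nodes, apply Lemma~\ref{lem:hansel} to $\Lit(Y_{t,t'})$ with fresh atoms, obtaining formulas $f_{t,t'}(U)$. Call $f_{t,t'}$ \emph{correct} under an assignment if, for all $U$,
\[f_{t,t'}(U)\text{ is true}\iff\nt b\in\cl(U)\text{ for some }b\in M\cap A_{t,t'}.\]
The right-hand side is monotone in $U$. So, for each $M$, the fresh atoms can be set to make all $f_{t,t'}$ correct.

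For $U\subseteq\Lit(\chi(t))$ and a subset $N$ of the set $N(t)$ of neighbours of $t$, define
\[\psi_{t,N}(U)=\bigvee_{b\in\chi(t),\ \nt b\in\cl(U)}m_b\ \ \vee\ \ \bigvee_{t'\in N}f_{t,t'}\big(\cl(U)\cap\Lit(Y_{t,t'})\big).\]
The closures depend only on $P$ and are computed in advance. Suppose $f_{t,t'}$ is correct for all $t'\in N$. By Lemma~\ref{lem:sep}, $\psi_{t,N}(U)$ then says that $\nt b\in\cl(U)$ for some $b\in M$ that lies in $\chi(t)\cup\bigcup_{t'\in N}A_{t,t'}$. Add the formulas
\begin{align*}
f_{u,t}(U)&\leftrightarrow\psi_{t,N(t)\setminus\{u\}}(U)&&\text{for adjacent $u,t$ and }U\subseteq\Lit(Y_{u,t}),\\
a&\to\psi_{t,N(t)}(\{\nt a\})&&\text{for $a\in\HB_P$ with home }t.
\end{align*}
By induction on the number of nodes on the side of $t$, the first group holds iff all $f_{u,t}$ are correct. The second group then expresses (E3). By Lemmas~\ref{lem:sse} and~\ref{lem:least}, the formulas represent $\sse(P)$.

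Put the atoms of $f_{t,t'}$ into the bags of $t$ and $t'$. Each bag receives at most $12\binom{2k+2}{k+1}=O(4^k/\sqrt k)$ new atoms.
\end{proof}

\section{From Formulas to LPs}\label{sec:lower}
We now show that these rates are attained for every formula. The constructions use a \emph{hub}, a set $Z$ of $h$ atoms placed in all bags, and have constant width outside it. This economy is needed: spending even $\log h$ further atoms per bag would hide the difference between $\gamma_\sse$ and $\gamma_\ssm$.

\subsection{Channels}
Let $Q$ be a normal LP. Take a hub $Z$ and further atoms called \emph{tags}, none of which occur in $Q$. A \emph{channel} is a pair $(g,U)$ of a tag $g$ and a set $U\subseteq\Lit(Z)$.

\begin{definition}
A \emph{wiring} of $Q$ consists of disjoint sets of atoms called \emph{readers} and \emph{writers}, containing no tag or hub atom. Each reader \emph{reads} one channel and each writer \emph{writes} some channels. The \emph{wired program} $P$ consists of $Q$ and the rules
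\begin{align*}
&a\gets\nt a,\qquad g\gets\nt a,\qquad l\gets\nt a\ \ (l\in U)&&\text{whenever $a$ reads }(g,U),\\
&\nt b\gets g,U&&\text{whenever $b$ writes }(g,U).
\end{align*}
The set $R$ of \emph{virtual rules} contains $a\gets b$ whenever $a$ reads $(g,U)$ and $b$ writes $(g,U')$ with $U'\subseteq U$.
\end{definition}

Outside the hub, wiring adds to the primal graph only the edges that join readers and writers to their tags. The virtual rules add no edges.

\begin{example}
Let $Q=\emptyset$ and $Z=\{z\}$. Let $a_1$ read and $b_1$ write $(g,\{z\})$, and let $a_2$ read and $b_2$ write $(g,\{\nt z\})$. Then
\[\cl(\nt a_1)=\{\nt a_1,a_1,g,z,\nt b_1\},\qquad\cl(\nt a_2)=\{\nt a_2,a_2,g,\nt z,\nt b_2\}.\]
So $P_s=\{a_1\gets b_1,\ a_2\gets b_2,\ a_2\gets z\}$. The two connections pass through the same atoms without interfering.
\end{example}

\begin{lemma}\label{lem:channel}
For the wired program $P$,
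\[\ssm(P)=\{I\in\stb(Q\cup R)\mid I\text{ contains all readers}\}.\]
If no reader occurs in $Q$, then $\sse(P)=\ssm(P)$.
\end{lemma}
\begin{proof}
We first compute $P_s$. No rule has head $\nt a$ for a reader $a$, and tags and hub literals are derived only from such literals. So if $p$ is not a reader, none of the added rules fires in $\cl(\nt p)$, and $\nt p$ is its only assumption. If $a$ reads $(g,U)$, then $g$ is the only tag in $\cl(\nt a)$ and $U$ is its set of hub literals. Consequently, $P_s$ consists of $R$ and some rules $a\gets z$ with $a$ a reader and $z\in Z$.

If a reader $a$ is not in $I$, the rule $a\gets\nt a$ gives $a\in M_I$, and both semantics reject $I$. So let $I$ contain all readers. Then the definite rules of $P^I$ are those of $Q^I$, and every constraint of $P^I$ has a tag in its body. No tag or hub atom is a head in $Q^I\cup P_s$. Hence $\LM(P^I\cup P_s)=\LM(Q^I\cup R)$, and this set violates no constraint. This proves the first claim.

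Suppose now that no reader occurs in $Q$. Then $M_I=\LM(Q^I)$ contains no reader, tag or hub atom, and (E1) holds. Conditions (E2) and (E3) say that the non-readers in $I$ are exactly the atoms of $M_I$, and that each reader has a virtual rule with its body in $M_I$. This is equivalent to $I=\LM(Q^I\cup R)$.
\end{proof}

\subsection{Compression in polynomial time}
Channels whose sets have equal cardinality do not interfere. Sending many connections through a small separator by such an antichain is the technique of Foucaud et al.~\cite{Fou}. We combine it with local copies of atoms, as in~\cite{FHP}.

\begin{theorem}\label{thm:antichain}
Given a 3-CNF $\varphi$ with a TD of width $w$, one can compute in polynomial time an LP that represents $\cnf(\varphi)$ under both $\sse$ and $\ssm$, with a TD of width $k$, where $\gamma_\sse(k)=O(w)$.
\end{theorem}
\begin{proof}
For each node $t$ and $x\in\chi(t)$, let $Q$ contain $x_t\gets\nt\hat x_t$ and $\hat x_t\gets\nt x_t$. At the home $t$ of $x$, we identify $x_t$ with $x$. The stable models of $Q$ choose a truth value for each copy independently.

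We introduce tags, each with a list of sets of atoms called its \emph{requirements}.
\begin{itemize}
\item Each tree edge $tt'$ has a tag with the requirements $\{x_t,\hat x_{t'}\}$ and $\{\hat x_t,x_{t'}\}$ for $x\in Y_{t,t'}$.
\item Each clause $c$, with home $t$, has a tag with the requirement $\{x_t\mid x\in c\}\cup\{\hat x_t\mid\neg x\in c\}$.
\end{itemize}
A stable model of $Q$ intersects all requirements iff the copies of each atom agree and their values satisfy $\varphi$.

Let $h$ be least with $\binom{2h}h\geq2w+2$, and let $|Z|=h$. Give the requirements of each tag $g$ distinct channels $(g,U)$ with $|U|=h$. The channel of a requirement is written by its members and read by one fresh reader. The virtual rules derive this reader exactly from the members of the requirement. By Lemma~\ref{lem:channel}, the wired program represents $\cnf(\varphi)$ under both semantics.

For the TD, give $t$ the bag consisting of $Z$ and the at most four tags of its edges and its clause. Attach to it copies extended by one pair $x_t,\hat x_t$ or by one reader, using each reader once. The width is $k=h+5$. By minimality of $h$, we have $\binom{2h}h\leq8w+8$, so $\gamma_\sse(k)=O(w)$.
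\end{proof}

Combining this with Theorem~\ref{thm:upper} for $\stb$ gives the following.

\begin{corollary}\label{cor:poly}
Given an LP $P$ with a TD of width $k$, one can compute in polynomial time an LP of treewidth at most $\frac12\log k+\frac34\log\log k+O(1)$ that represents $\stb(P)$ under both $\sse$ and $\ssm$.
\end{corollary}

\subsection{Optimal compression for set-stable models}
To reach $\gamma_\ssm$, we must use all $4^h$ channels of a tag and send $\Theta(h)$ bits per channel. Hecher~\cite{H23} showed how to store assignments in the order of a derivation. The obstacle here is that channels are not independent, since writing a set is noticed by the readers of all its supersets. The following test for equality of two orders tolerates this.

A \emph{schedule} of a partial order $C$ with $n$ elements is a listing $\pi_1,\dots,\pi_n$ of $C$ in which every initial segment is upward closed. For two schedules $\pi$ and $\rho$, the definite program $H(\pi,\rho)$ over $C$ consists of the rules $c'\gets c$ for $c<c'$ and the numbered rules
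\[\pi_i\gets\pi_1,\dots,\pi_{i-1}\quad(i\text{ odd}),\qquad\quad\rho_i\gets\rho_1,\dots,\rho_{i-1}\quad(i\text{ even}).\]

\begin{lemma}\label{lem:handshake}
$\LM(H(\pi,\rho))=C$ iff $\pi=\rho$.
\end{lemma}
\begin{proof}
If $\pi=\rho$, the elements are derived one after the other. Otherwise let $i$ be the first position at which the schedules differ, and note that $i<n$. Suppose $i$ is odd, and let $W=\{\pi_1,\dots,\pi_i\}$. This set is upward closed and contains the heads of rules $1,\dots,i$. Rule $i+1$ has $\rho_i\notin W$ in its body. The later rules have more than $|W|$ body atoms. So $W\neq C$ is a model. For even $i$, exchange $\pi$ and $\rho$ in this argument.
\end{proof}

\begin{theorem}\label{thm:schedule}
Let $\sigma\in\{\ssm,\stb\}$. Given a 3-CNF $\varphi$ with a TD of width $w$ and an integer $1\leq L\leq w$, one can compute in time $2^{O(w/L)}\poly$ an LP that represents $\cnf(\varphi)$ under $\sigma$, with a TD of width $k$, where $\gamma_\sigma(k)\leq C_Lw$ and $C_L$ depends only on $L$.
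\end{theorem}

The case $\sigma=\stb$ is a variant of the reduction in~\cite{H23}. The parameter $L$ is needed only for Theorem~\ref{thm:time}.

\begin{proof}
We first treat $\sigma=\ssm$.

\smallskip\noindent\emph{Step 1: a network of agreement tests.}
Going down the tree, colour the atoms of $\varphi$ with $0,\dots,w$ so that atoms in a common bag get distinct colours. Split each bag into $L$ \emph{blocks} according to the colour modulo $L$ (compare~\cite{MW}). We define \emph{stations}, each with a set of atoms, its \emph{scope}, and a non-empty set of assignments to its scope, its \emph{options}. A node $t$ carries
\begin{itemize}
\item one station for each of its blocks, with all assignments to the block as options;
\item if $t$ is the home of a clause, an extra station whose options are the satisfying assignments to the atoms of the clause;
\item if $t$ is the home of an atom $x$, an extra station whose options are the two values of $x$.
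\end{itemize}
We \emph{link} the stations of corresponding blocks at adjacent nodes, and we link an extra station to all block stations of its node. At most $4L$ links have an end at any one node, and each station has $O(2^{w/L})$ options.

A \emph{solution} selects one option per station so that linked options agree on their common atoms. The stations with a given atom in their scope are connected by links. Hence the solutions correspond to the models of $\varphi$.

\smallskip\noindent\emph{Step 2: assignments as schedules.}
Let $h\geq5$ be least with $h4^h\geq w+1$. Let $|Z|=h$ and $n=4^h$, and let $C$ consist of the subsets of $\Lit(Z)$, ordered by inclusion. Every listing of $C$ by non-increasing cardinality is a schedule. The number of these listings is
\[\prod_{j=0}^{2h}\binom{2h}j!\ \geq\ \frac{n!}{(2h+1)^n}\ \geq\ \left(\frac{4^h}{\mathrm e\,(2h+1)}\right)^{n}\ \geq\ 2^{hn}\ \geq\ 2^{w+1}.\]
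The first inequality bounds a multinomial coefficient, and the third uses $h\geq5$.

For each link, fix an injection from the assignments to the common atoms of its ends into these listings. It can be computed by unranking one permutation per cardinality. Every option at either end thereby has a schedule for this link, and two options at opposite ends agree iff their schedules are equal. Call one end of each link \emph{odd} and the other \emph{even}.

\smallskip\noindent\emph{Step 3: the program.}
For a station with $m$ options, $Q$ contains the \emph{selection rules}
\[d_1\gets\ ,\qquad s_i\gets d_i,\nt d_{i+1}\ \ (i<m),\qquad d_{i+1}\gets d_i,\nt s_i\ \ (i<m),\qquad s_m\gets d_m\]
over fresh atoms. Their stable models are the sets $\{d_1,\dots,d_i,s_i\}$ for $1\leq i\leq m$, and $s_i$ is the \emph{selector} of the $i$-th option. At the extra station of an atom $x$, we identify $x$ with the selector of the option that makes $x$ true.

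Each link has its own tag $g$. Consider an end of the link and an option at this end, with selector $s$ and schedule $\pi$. Take fresh atoms $c_0,\dots,c_n,a_1,\dots,a_n$, and add to $Q$ the \emph{chain}
\[c_0\gets s,\qquad c_j\gets c_{j-1},a_j\quad(1\leq j\leq n).\]
Each $a_j$ reads $(g,\pi_j)$. Whenever $j$ has the parity of this end, $c_{j-1}$ writes $(g,\pi_j)$. Let $P$ be the wired program. Since $n=O(w)$, it can be built in the stated time.

\smallskip\noindent\emph{Step 4: correctness.}
The chains and the virtual rules are definite, and their heads do not occur in the selection rules. So the stable models of $Q\cup R$ arise by selecting one option per station and closing under these definite rules.

Fix a selection and a link with tag $g$. Let $\pi$ and $\rho$ be the schedules selected at its odd and even end. Call $U\in C$ \emph{active} once a writer of some $(g,U')$ with $U'\subseteq U$ has been derived. The readers of $(g,U)$ are derived exactly if $U$ becomes active. In the chain of an unselected option, no $c_j$ is derived. In the chain of a selected option, $c_{j-1}$ is derived exactly if the first $j-1$ sets of its schedule have become active. Thus sets become active precisely by the rules of $H(\pi,\rho)$, and the active sets form $\LM(H(\pi,\rho))$.

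Every channel with tag $g$ has a reader. By Lemma~\ref{lem:handshake}, all these readers are derived iff $\pi=\rho$. So a stable model of $Q\cup R$ contains all readers iff its selection is a solution. By Lemma~\ref{lem:channel}, $P$ represents $\cnf(\varphi)$ under $\ssm$.

\smallskip\noindent\emph{Step 5: the width.}
Give $t$ the bag $B_t$ consisting of $Z$ and the tags of the links with an end at $t$. For each station at $t$, attach the path of bags $B_t\cup\{d_i,s_i,d_{i+1}\}$, omitting $d_{m+1}$. For each chain, attach to the bag of its selector $s$ the path that starts with $Z\cup\{g,s,c_0\}$ and continues with $Z\cup\{g,c_{j-1},c_j,a_j\}$ for $j=1,\dots,n$. This is a TD of $P$ of width $k=h+4L+2$. By minimality of $h$, we have $h4^h=O(w)$, so $k4^k\leq C_Lw$.

\smallskip\noindent\emph{The case $\sigma=\stb$.}
Let $n$ be least with $n!\geq2^{w+1}$, so that $n\log n=O(w)$. Use no hub and no tags. Give each link its own set $C$ of $n$ fresh, pairwise incomparable atoms, so that all $n!$ listings are schedules. In the chains, replace $a_j$ by $\pi_j$, and replace writing by the rule $\pi_j\gets c_{j-1}$. Add $c\gets\nt c$ for each $c\in C$. These last rules discard exactly the stable models in which some atom of $C$ is not derived. Correctness follows as in Step 4. Replacing each tag by its set $C$ in Step 5 gives width $k=4Ln+2$, so $k\log k\leq C_Lw$.
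\end{proof}

\section{Width Correspondence}
We can now put the two directions together.

\subsection{Optimal representations}

\begin{theorem}\label{thm:main}
For every finite set $V$, every $\F\subseteq2^V$ and every $\sigma\in\{\stb,\sse,\ssm\}$,
\[\gamma_\sigma(w_\sigma(\F))=\Theta(w_\cnf(\F)).\]
Consequently, with $k=w_\stb(\F)$,
\[w_\ssm(\F)=\tfrac12\log k\pm O(1),\qquad w_\sse(\F)=\tfrac12\log k+\tfrac34\log\log k\pm O(1).\]
All hidden constants are independent of $V$ and $\F$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tseitin}, $\F$ has a 3-CNF representation. Apply Theorem~\ref{thm:antichain}, or Theorem~\ref{thm:schedule} with $L=1$, to one of least width. This gives $\gamma_\sigma(w_\sigma(\F))=O(w_\cnf(\F))$. Theorem~\ref{thm:upper}, applied to an LP of least width, gives the converse.

Write $p=w_\ssm(\F)$ and $q=w_\sse(\F)$. Taking logarithms, the three quantities
\[\log k+\log\log k,\qquad2p+\log p,\qquad2q-\tfrac12\log q\]
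differ by $O(1)$. So $\log k$, $p$ and $q$ are within constant factors of each other, and $\log\log k$, $\log p$ and $\log q$ differ by $O(1)$. Substituting this gives both formulas.
\end{proof}

The widths in the theorem are unbounded. This follows from the known link with communication complexity (see~\cite{MW}); we recall the short argument.

\begin{corollary}\label{cor:sep}
For arbitrarily large $k$ there is an LP $P$ of treewidth $k$ such that every LP representing $\ssm(P)$ under $\stb$ has treewidth $\Omega(4^k)$, and every LP representing $\ssm(P)$ under $\sse$ has treewidth at least $k+\frac34\log k-O(1)$.
\end{corollary}
\begin{proof}
Let $|V|=n\geq2$, and let a 3-CNF with a TD of width $w$ represent $\F\subseteq2^V$. Since degrees are at most three, some tree edge splits $V$, according to homes, into parts $V_1,V_2$ of size at most $(2n+1)/3$. Once the atoms shared by the two sides are fixed, the sides are independent. So $\F$ is a union of $2^{w+1}$ families of the form $\{X_1\cup X_2\mid X_1\in\F_1,X_2\in\F_2\}$ with $\F_i\subseteq2^{V_i}$. It is therefore described by $n+2^{w+2+(2n+1)/3}$ bits. As there are $2^{2^n}$ families, some $\F$ has $w_\cnf(\F)\geq n/3-O(1)$. Let $P$ be a representation of this $\F$ under $\ssm$ of least treewidth, and apply Theorem~\ref{thm:main}.
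\end{proof}

In particular, the mismatch in Example~\ref{ex:differ} cannot be repaired by any rewriting of $P$, applied before forming $D_P$, that increases the treewidth by only a constant.

\subsection{Running times}
The \emph{existence problem} for $\sigma$ asks whether $\sigma(P)\neq\emptyset$. For $\ssm$ and $\sse$ it is NP-complete: a candidate can be checked in polynomial time, and Theorem~\ref{thm:antichain}, applied to a TD in which all atoms share a bag, gives hardness.

\begin{theorem}\label{thm:time}
Let $\sigma\in\{\stb,\sse,\ssm\}$. For LPs given with a TD of width $k$, the existence problem for $\sigma$ can be solved in time $2^{O(\gamma_\sigma(k))}\poly$. Moreover, the following are equivalent.
\begin{itemize}
\item[(i)] This problem can be solved in time $2^{o(\gamma_\sigma(k))}\poly$.
\item[(ii)] Satisfiability of 3-CNFs given with a TD of width $w$ can be decided in time $2^{o(w)}\poly$.
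\end{itemize}
\end{theorem}
\begin{proof}
The translation of Theorem~\ref{thm:upper} takes time $2^{o(\gamma_\sigma(k))}\poly$ and yields width $w=O(\gamma_\sigma(k))$. Following it by the usual $2^{O(w)}\poly$ dynamic programme for satisfiability proves the first claim. Following it by an algorithm as in (ii) proves (i).

Now assume (i), with running time $2^{f(k)}\poly$ and $f=o(\gamma_\sigma)$. We may take $f$ to be non-decreasing. For $\sigma=\sse$, statement (ii) follows at once from Theorem~\ref{thm:antichain}. Otherwise, apply Theorem~\ref{thm:schedule} with parameter $L$ and then the assumed algorithm. This decides satisfiability in time $2^{cw/L+f_L(w)}\poly$, where $c$ and the polynomial do not depend on $L$, and $f_L(w)=o(w)$ for each fixed $L$. Run these procedures for $L=1,\dots,w$ in an interleaved fashion and return the first answer. The time is $2^{F(w)}\poly$ with
\[F(w)=\min_{1\leq L\leq w}\big(cw/L+f_L(w)\big).\]
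For each fixed $L$ we have $\limsup_{w\to\infty}F(w)/w\leq c/L$. Hence $F(w)=o(w)$.
\end{proof}

For the two set-stable semantics the TD need not be supplied, since an optimal one can be found in time $2^{O(k^3)}\poly$~\cite{Bod}.

\section{Discussion}
Under set-stable semantics, derived assumptions have a precise structural value: they reduce the treewidth of optimal representations to about half its logarithm. The reason is that the closure of each assumption is computed separately, so exponentially many derivations can share a few atoms without meeting. By Proposition~\ref{prop:bipolar}, no such gain is available in the bipolar fragment. It comes from the generalisation in~\cite{RUT}. Beyond that fragment, set-stable models and set-stable extensions should be treated as two semantics. They already disagree on three rules, and the gap between their optimal widths is unbounded.

Our results also bear on the suggestion in~\cite{RUT} to contrapose all rules with a negative head into disjunctive rules. This leaves the primal graph unchanged, and consistency of disjunctive programs of treewidth $k$ can be decided in time $2^{O(2^k)}\poly$~\cite{FHMW}. Unless statement (ii) of Theorem~\ref{thm:time} holds, neither set-stable semantics admits such a bound. In that case these two NP-complete problems depend on treewidth more steeply than the $\Sigma_2^P$-complete consistency problem for disjunctive programs.

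One question about size remains open. The optimal compression for set-stable models in Theorem~\ref{thm:schedule} is exponential in the original width, whereas the polynomial-time compression of Corollary~\ref{cor:poly} spends an additional $\frac34\log\log k$ in width. For set-stable extensions this term is necessary. We do not know whether programs of polynomial size can avoid it for set-stable models.

\end{document}
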